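# On Convex Values of the Coderivative of the Projection at the Vertex of a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be the metric projection onto a proper cone $K\subset\mathbb R^n$, and let $u$ be interior to both $K$ and its dual. The value $D^*S(0)(u)$ of the limiting coderivative is shown to be convex if and only if every vector has a spectral decomposition relative to $u$. It is convex, with extreme points forming a $C^2$ submanifold, if and only if $K$ arises from a polyhedral cone with the same property by parallel transport along an isoparametric submanifold. Consequently, a self-dual cone whose exposed faces are self-dual in their spans is symmetric exactly when $D^*S(0)$ has a convex value at some interior point of the cone.

**Keywords** Projection · Limiting coderivative · Clarke Jacobian · Symmetric cone · Isoparametric submanifold

**Mathematics Subject Classifications (2020)** Primary: 49J52 · 49J53 · Secondary: 52A20 · 53C40

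## 1 Introduction

Stability tests and optimality conditions for conic complementarity problems are often expressed through a generalized derivative of the metric projection $S$ onto the underlying cone $K$. The limiting coderivative $D^*S$ is known explicitly for polyhedral cones [9], the second-order cone [20] and the semidefinite cone [8]; isotone projection cones are studied in [17]. It always lies between the B-subdifferential $\bar\partial_BS$ and the Clarke Jacobian $\bar\partial S$:

$$\bar\partial_BS(z)u\subset D^*S(z)(u)\subset\operatorname{conv}D^*S(z)(u)=\bar\partial S(z)u, \tag{1.1}$$

cf. [20, Section 2], [22, Theorem 9.62] and [14, Theorem 2.8]. Outrata and Sun [20, Example 1] evaluate $D^*S(0)$ for the planar second-order cone at two arguments. One value is a pair of disjoint segments. The other is a full square, so there the coderivative is no sharper than the Clarke Jacobian. This suggests a question that seems not to have been considered: *for which cones $K$ and which arguments $u$ is $D^*S(0)(u)$ convex?*

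Our aim is to show that a single convex value forces much of the structure of a Jordan algebra. Throughout, $K$ is a proper cone with dual $K^*$. Section 2 gives a criterion in terms of faces, valid if $u\in\operatorname{int}(K+K^*)$ or if $K$ is semialgebraic (Theorem 1). For $u\in\operatorname{int}K\cap\operatorname{int}K^*$, convexity turns out to be equivalent to the existence of spectral decompositions like those used in [20] (Theorem 2). In Section 3 we classify the cones having such a convex value whose extreme points form a $C^2$ submanifold (Theorem 3). A characterization of symmetric cones follows (Theorem 4).

The facial criterion has appeared in other settings. For cones over polytopes, its strict version defines the perfectly centred polytopes of [6, 13]. For self-dual cones it corresponds to the trace vectors of [4], which are studied there under facial homogeneity. Spectral theories of convex sets are developed in [1], and Barnum and Hilgert [3] derive a Jordan structure from spectrality together with a group acting transitively on frames. Theorems 3 and 4 assume no symmetry. The construction of examples follows the idea of [18], and reading principal curvatures off focal points is a classical device, cf. [26].

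We use the following notation. A cone is *proper* if it is closed, convex, pointed and has nonempty interior, and $K^*:=\{y\mid\langle x,y\rangle\ge0\ \forall x\in K\}$. The *exposed faces* of $K$ are the sets $F=K\cap y^\perp$ with $y\in K^*$, and $F^\triangle:=K^*\cap F^\perp$. The *Moreau decomposition* of $z$ is its unique representation

$$z=x-y,\qquad x\in K,\quad y\in K^*,\quad\langle x,y\rangle=0,$$

in which $x=S(z)$. Submanifolds are embedded and have no boundary, and their components may have different dimensions, including zero. Finally, $s_+:=\max(0,s)$ and $\mathbb B$ is the closed unit ball.

Given $u$, put

$$g(z):=\langle u,S(z)\rangle .$$

The regular subdifferential $\widehat\partial g(z)$ consists of all $v$ with $g(z+h)\ge g(z)+\langle v,h\rangle+o(\|h\|)$, and the limiting subdifferential $\partial g(z)$ is the outer limit of $\widehat\partial g(z')$ as $z'\to z$. By [22, Proposition 9.24], these sets are the regular and limiting coderivative values $\widehat D^*S(z)(u)$ and $D^*S(z)(u)$. As $g$ is positively homogeneous,

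$$D^*S(0)(u)=\partial g(0)=\operatorname{cl}\bigcup_{z\in\mathbb R^n}\widehat\partial g(z). \tag{1.2}$$

## 2 Characterization of Convex Values

Fix $u\in\mathbb R^n$ and put

$$D:=K\cap(u-K^*),\qquad \mathcal C:=\{c\in D\mid\langle c,u-c\rangle=0\}.$$

The set $D$ lies in the ball with diameter $[0,u]$, and $\mathcal C$ is its intersection with the boundary sphere. For a Moreau decomposition $z=x-y$ and any $v$,

$$g(z)-\langle v,z\rangle=\langle u-v,x\rangle+\langle v,y\rangle. \tag{2.1}$$

For $c,d\in\mathcal C$, the numbers $\langle c,u-d\rangle=\|c\|^2-\langle c,d\rangle$ and $\langle d,u-c\rangle=\|d\|^2-\langle c,d\rangle$ are nonnegative. Hence

$$\|c-d\|^2=\langle c,u-d\rangle+\langle d,u-c\rangle\ \ge\ \big|\,\|c\|^2-\|d\|^2\big|. \tag{2.2}$$

In particular, the norm is constant along every Lipschitz arc in $\mathcal C$.

**Lemma 1** *Let $z=x-y$ be a Moreau decomposition.*

(i) *If $v\in\widehat\partial g(z)$, then $\langle u-v,x\rangle=\langle v,y\rangle=0$. Moreover, $v\in K$ if $x=0$, and $u-v\in K^*$ if $y=0$.*

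(ii) *One has $\widehat\partial g(0)=D$, and $g\ge\langle v,\cdot\rangle$ for all $v\in D$.*

(iii) *Let $v\in\partial g(0)$. If $u-v\in\operatorname{int}K^*$, then $v\in K$. If $v\in\operatorname{int}K$, then $u-v\in K^*$.*

*Proof* (i) We have $g(sx-ty)=s\langle u,x\rangle$ for $s,t\ge0$. Testing the subgradient inequality in the directions $\pm x$ and $\pm y$ gives the two equalities. If $x=0$, then $g$ vanishes on $z-K^*$, whence $v\in K^{**}=K$. If $y=0$, then $g=\langle u,\cdot\rangle$ on $z+K$, whence $u-v\in K^*$.

(ii) This follows from (i) and (2.1).

(iii) Let $v_k\to v$ with $v_k\in\widehat\partial g(z_k)$. If $u-v\in\operatorname{int}K^*$, then for large $k$ part (i) forces $S(z_k)=0$, and so $v_k\in K$. The second assertion is analogous. □

**Theorem 1** *For a proper cone $K$ and $u\in\mathbb R^n$, the following are equivalent:*

(i) $D^*S(0)(u)=\widehat D^*S(0)(u)$;

(ii) *$g$ is convex;*

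(iii) *$u\in F+F^\triangle$ for every exposed face $F$ of $K$.*

*They imply that $g(z)=\max_{c\in\mathcal C}\langle c,z\rangle$, that $\mathcal C$ is the set of extreme points of $D^*S(0)(u)=D$, and that*

(iv) *$D^*S(0)(u)$ is convex, i.e., equal to $\bar\partial S(0)u$.*

*Conversely, (iv) implies (i)–(iii) if $u\in\operatorname{int}(K+K^*)$ or if $K$ is semialgebraic.*

*Proof* Put $E:=\partial g(0)$. Under (i), the mean value theorem and (1.2) give for every $z$ some $v\in\operatorname{conv}E=D$ with $g(z)=\langle v,z\rangle$. By Lemma 1(ii), $g$ is then the support function of $D$, so (ii) holds. Clearly (ii) implies (i) and (iv).

Assume (ii). Take $x\in\operatorname{ri}F$, $y\in\operatorname{ri}F^\triangle$ and $v\in\widehat\partial g(x-y)\subset D$. By Lemma 1(i), $v\in K\cap y^\perp=F$ and $u-v\in K^*\cap x^\perp=F^\triangle$. This is (iii).

Assume (iii), let $z=x-y$ be a Moreau decomposition, and put $F:=K\cap y^\perp$. Choose $c\in F$ with $u-c\in F^\triangle$. Then $c\in\mathcal C$, and $g(z)=\langle c,z\rangle$ by (2.1). Thus $g$ is the support function of $\mathcal C$, which gives (ii) and $D=\operatorname{conv}\mathcal C$. Since $\mathcal C$ lies on a sphere, it is the set of extreme points of $D$.

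It remains to prove the converse. Suppose that $E$ is convex and $E\ne D$.

*Case 1: $u\in\operatorname{int}(K+K^*)=\operatorname{int}K+\operatorname{int}K^*$.* Then $\operatorname{int}D\neq\emptyset$. Fix $v\in E\setminus D$. For $p\in\operatorname{int}D$, let $s_1(p)$ and $s_2(p)$ be the largest $s\in[0,1]$ for which $p+s(v-p)$ belongs to $K$ and to $u-K^*$, respectively. The segment $[p,v]$ lies in $E$, so a number strictly between $s_1(p)$ and $s_2(p)$ would contradict Lemma 1(iii). Hence

$$s_1(p)=s_2(p)<1\qquad\text{for all }p\in\operatorname{int}D. \tag{2.3}$$

There is $e\in K^*\cap\operatorname{int}K$, since otherwise separation would give a nonzero $w\in K^*$ that is nonpositive on $K^*$. Fix $p$ and put $s:=s_1(p)$. The point $q:=p+s(v-p)$ lies on the boundaries of $K$ and of $u-K^*$. Replacing $p$ by $p+\varepsilon e$ with small $\varepsilon>0$ moves $q$ to $q+(1-s)\varepsilon e$, which is interior to $K$ but not to $u-K^*$. Therefore $s_1(p+\varepsilon e)>s\ge s_2(p+\varepsilon e)$, contrary to (2.3).

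*Case 2: $K$ is semialgebraic.* We use a dimension argument in the spirit of [10]. Since $g$ vanishes on $-K^*$, we have $0\in E$, so $E$ has nonempty interior in $L:=\operatorname{span}E$. All gradients of $g$ lie in $L$, and hence $g$ is invariant under translations by $L^\perp$. By (1.2), $E=D\cup\operatorname{cl}R$, where

$$R:=\bigcup_{z\in L\setminus\{0\}}\widehat\partial g(z).$$

The set $E\setminus D$ has nonempty interior in $L$. So does $\operatorname{cl}R$, and therefore so does the semialgebraic set $R$. By semialgebraic choice and generic smoothness [5], there is a $C^1$ map $v\mapsto z(v)\in L\setminus\{0\}$, defined on a nonempty open subset of $L$, with $v\in\widehat\partial g(z(v))$. Lemma 1(i) and (2.1) give $g(z(v))=\langle v,z(v)\rangle$. Consequently,

$$\langle v'-v,z(v')\rangle=g(z(v'))-g(z(v))-\langle v,z(v')-z(v)\rangle\ge o(\|v'-v\|).$$

Taking $v'=v-sz(v)$ with $s\downarrow0$ yields $z(v)=0$, a contradiction. □

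**Corollary 1** *Let $n\ge3$, let every boundary ray of $K$ be an exposed face, and let $u\neq0$. Then (i)–(iii) of Theorem 1 hold if and only if $K$ is a circular cone $\{x\mid\langle u,x\rangle\ge\rho\|x\|\}$ with $\rho>0$.*

*Proof* Assume (iii). Then $\langle u,x\rangle\ge0$ and $\langle u,x\rangle x\in\mathcal C$ for every unit vector $x\in\operatorname{bd}K$. These unit vectors are connected by Lipschitz arcs, so $\langle u,x\rangle$ equals a constant $\rho$ by (2.2). As they span $\mathbb R^n$, we have $\rho>0$, and $K$ is the stated cone. Conversely, for that cone $u\in K\cap K^*$, and $u-\langle u,x\rangle x$ is an inner normal at each such $x$. This gives (iii). □

Thus, for the second-order cone with $n\ge3$, the value $D^*S(0)(u)$ is convex exactly when $u\in\mathbb R_+(0,\dots,0,1)$. For $n=2$, Theorem 1 gives convexity exactly when $u\in K$. For the $p$-order cone with rational $p\in(1,\infty)\setminus\{2\}$ and $n\ge3$, the second inclusion in (1.1) is strict at $z=0$ for every $u\ne0$.

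From now on we call $u$ a *centre* of $K$ if $u\in\operatorname{int}K\cap\operatorname{int}K^*$ and $D^*S(0)(u)$ is convex. A centre has all the properties listed in Theorem 1.

A *chain of length $m$* is a sequence $0=c_0,c_1,\dots,c_m=u$ of distinct elements of $\mathcal C$ such that $\langle c_i,u-c_j\rangle=0$ for $i\le j$. Then $\langle c_i,c_j\rangle=\|c_i\|^2$ for $i\le j$. Hence the increments $e_i:=c_i-c_{i-1}$ are nonzero, pairwise orthogonal and sum to $u$, and $m\le n$. A *spectral decomposition* of $z$ is a representation

$$z=\sum_{i=1}^m\lambda_ie_i,\qquad\lambda_1>\dots>\lambda_m, \tag{2.4}$$

by the increments of a chain. We put $\lambda_0:=+\infty$ and $\lambda_{m+1}:=-\infty$.

**Lemma 2** *Let $z$ have the decomposition (2.4). Then*

$$S(z)=\sum_{i=1}^m(\lambda_i)_+e_i. \tag{2.5}$$

*If $0\le k\le m$ and $\lambda_{k+1}\le t-\gamma\le t+\gamma\le\lambda_k$, then $g(z-tu)=\langle c_k,z-tu\rangle$ and*

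$$\langle z-tu,c_k-d\rangle\ge\gamma\|c_k-d\|^2\qquad\forall d\in\mathcal C. \tag{2.6}$$

*Proof* Subtracting $tu$ shifts every $\lambda_i$ by $-t$, so we may take $t=0$. Summation by parts gives

$$x:=\sum_{i\le k}\lambda_ie_i=\lambda_kc_k+\sum_{0<i<k}(\lambda_i-\lambda_{i+1})c_i,$$

$$y:=-\sum_{i>k}\lambda_ie_i=-\lambda_{k+1}(u-c_k)+\sum_{k<i<m}(\lambda_i-\lambda_{i+1})(u-c_i),$$

where $x=0$ if $k=0$ and $y=0$ if $k=m$. Thus $x\in\gamma c_k+K$ and $y\in\gamma(u-c_k)+K^*$. As $x\perp y$, we obtain (2.5). Since $x\perp u-c_k$ and $y\perp c_k$, (2.1) gives $g(z)=\langle c_k,z\rangle$. Finally, by (2.1) and (2.2),

$$\langle z,c_k-d\rangle=\langle u-d,x\rangle+\langle d,y\rangle\ge\gamma\|c_k-d\|^2.\qquad\square$$

**Theorem 2** *Let $u\in\operatorname{int}K\cap\operatorname{int}K^*$. Then $D^*S(0)(u)$ is convex if and only if every $z\in\mathbb R^n$ has a spectral decomposition. The decomposition is unique.*

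*Proof* By (2.6), $c_k$ is the only maximizer of $\langle z-tu,\cdot\rangle$ over $\mathcal C$ when $\lambda_{k+1}<t<\lambda_k$. This proves uniqueness. If every $z$ has a decomposition, then $g$ is the support function of $\mathcal C$ by Lemma 2, and Theorem 1 applies.

Now let $u$ be a centre and fix $z$. Choose measurably a maximizer $c(t)$ of $\langle z-tu,\cdot\rangle$ over $\mathcal C$. By Theorem 1 the maximum is $g(z-tu)$, so both terms on the right of (2.1) vanish. For large $t$ we have $z-tu\in-\operatorname{int}K^*$ and hence $c(t)=0$. For very negative $t$ we have $z-tu\in\operatorname{int}K$ and hence $c(t)=u$.

The function $f:=\frac12\|S(\cdot)\|^2$ has gradient $S$. For $a<b$ and all $z'$, therefore,

$$f(z'-au)-f(z'-bu)=\int_a^bg(z'-su)\,ds\ \ge\ \int_a^b\langle c(s),z'-su\rangle\,ds,$$

with equality at $z'=z$. Differentiating at $z'=z$ and taking $b$ large, we get

$$S(z-tu)=\int_t^\infty c(s)\,ds\qquad\forall t\in\mathbb R. \tag{2.7}$$

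The left-hand side is orthogonal to $u-c(t)$, while $\langle c(s),u-c(t)\rangle\ge0$ for all $s$. Let $T$ be the set of Lebesgue points of $c(\cdot)$. It follows that for $s>t$ in $T$,

$$\langle c(s),u-c(t)\rangle=0,\qquad\text{and so}\qquad\|c(t)\|^2-\|c(s)\|^2=\|c(t)-c(s)\|^2.$$

Thus $\|c(\cdot)\|$ is nonincreasing on $T$, and distinct values have distinct norms. Any finite set of these values that includes $0$ and $u$, ordered by norm, is a chain. So there are at most $n+1$ values.

Consequently there are a chain and numbers $\lambda_1>\dots>\lambda_m$ with $c(t)=c_k$ for almost all $t\in(\lambda_{k+1},\lambda_k)$. For very negative $t$, (2.7) reads $z-tu=\sum_i(\lambda_i-t)e_i$, which is (2.4). □

We refer to the chain in (2.4) as *the chain of $z$*. For the second-order cone and $u=(0,\dots,0,1)$, the relations (2.4) and (2.5) are the formulas from which the computation in [20] starts.

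**Example 1** Let $B\subset\mathbb R^{n-1}$ be a convex body with $0\in\operatorname{int}B$, let $K$ be generated by $B\times\{1\}$, and let $u=(0,\dots,0,1)$. If $F$ is the cone over a proper exposed face $\Phi$ of $B$, then $F^\triangle$ consists of the vectors $(-\eta,\max_B\langle\eta,\cdot\rangle)$ with $\eta$ an outer normal to $B$ along $\Phi$. So $u$ is a centre exactly when each $\Phi$ contains a point $\xi$ that is itself such a normal. The corresponding element of $\mathcal C$ is $(\xi,1)/(1+\|\xi\|^2)$.

Regular polygons centred at the origin have this property. So does the truncated disc $\{\xi\in\mathbb R^2\mid\|\xi\|\le1,\ \xi_1\le1/2\}$. For the latter, $\mathcal C$ consists of three points and a closed arc with two endpoints, so it is not a submanifold.

## 3 Classification of the Cones

We first recall some facts from [21, 23, 24]. A compact connected $C^\infty$ submanifold $M\subset\mathbb R^n$ is *isoparametric* if its normal bundle is flat and its principal curvatures along every parallel normal field are constant. We always take $M$ on a sphere about the origin, and we allow $M$ to be a point.

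Fix a normal space $\Sigma$ of $M$. Parallel transport in the normal bundle is path independent and gives linear isometries $\phi_p$ from $\Sigma$ onto the normal spaces at the points $p\in M$. These spaces cover $\mathbb R^n$, because any $z$ is normal to $M$ at a maximizer of $\langle z,\cdot\rangle$. Put $M_\mu:=\{\phi_p\mu\mid p\in M\}$ for $\mu\in\Sigma$. The reflections in the focal hyperplanes generate a finite group $W$ of linear isometries of $\Sigma$, and the following hold.

(T1) Each $M_\mu$ is a compact connected $C^\infty$ submanifold, any two of them are equal or disjoint, and $M_\mu\cap\Sigma=W\mu$.

(T2) The orthogonal projection of $M_\mu$ onto $\phi_p\Sigma$ lies in $\phi_p(\operatorname{conv}W\mu)$ for all $p\in M$ and $\mu\in\Sigma$.

We call $\bigcup_{p\in M}\phi_pQ$ the *lift* of a $W$-invariant set $Q\subset\Sigma$. For instance, the semidefinite cone is the lift of the nonnegative diagonal matrices, with $M$ a set of symmetric matrices having prescribed distinct eigenvalues.

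For $c\in\mathcal C$, let $N(c)$ be the convex cone of *proximal normals* to $\mathcal C$ at $c$. It consists of all $w$ such that $\langle w,d-c\rangle\le\sigma\|d-c\|^2$ for some $\sigma\ge0$ and all $d\in\mathcal C$. We consider the condition that, for some $\kappa>0$,

$$|\langle w,d-c\rangle|\le\kappa\|w\|\,\|d-c\|^2\qquad\forall c,d\in\mathcal C,\ w\in N(c). \tag{3.1}$$

**Theorem 3** *For $K\subset\mathbb R^n$ and $u\in\mathbb R^n$, the following are equivalent:*

(i) *$K$ is a proper cone with centre $u$, and the extreme points of $D^*S(0)(u)$ form a $C^2$ submanifold;*

(ii) *$K$ is a proper cone with centre $u$, and (3.1) holds;*

(iii) *for some isoparametric submanifold $M$, the set $K$ is the lift of a $W$-invariant polyhedral cone $Q$, proper in $\Sigma$, and $u$ is a centre of $Q$ fixed by $W$.*

The main implication is (ii)⇒(iii). In Lemmas 3–5 we assume (ii). Then each $N(c)$ is a subspace and $N(\cdot)$ has closed graph. Let $P(c)$ be the orthogonal projector onto $N(c)$. Part (ii) of the next lemma is a version of a known fact on sets of positive reach [19], for which we give a direct proof.

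**Lemma 3** (i) *If $c$ is a member of a chain, then $N(c)$ contains the span of that chain. Distinct members of a chain are at distance at least $1/\kappa$.*

(ii) *The map $P(\cdot)$ is Lipschitz on $\mathcal C$.*

*Proof* (i) Let $d$ be a member of the chain and $c'\in\mathcal C$. If $d$ precedes or equals $c$, then $\langle d,c'-c\rangle=\langle d,c'-u\rangle\le0$, so $d\in N(c)$. If $d$ follows or equals $c$, then $\langle d-u,c'-c\rangle=\langle d-u,c'\rangle\le0$, so $d-u\in N(c)$. Taking $d=c$ gives $u\in N(c)$, and the first assertion follows. For the second, put $w=d-c$ in (3.1).

(ii) Let $c,c'\in\mathcal C$ and $w_0\in N(c)$ with $\|w_0\|=1/(28\kappa)$. Put $a_0:=c$. Recursively, let $a_{k+1}$ be a point of $\mathcal C$ nearest to $c'+w_k$, and put

$$w_{k+1}:=c'+w_k-a_{k+1}\in N(a_{k+1}),\qquad\rho_k:=\|a_k-c'\|.$$

Since $c'\in\mathcal C$, we have $\|w_{k+1}\|\le\|w_k\|$. Squaring this inequality and applying (3.1) at $a_k$ gives

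$$\rho_{k+1}^2\le2\langle w_k,a_{k+1}-a_k\rangle-2\langle w_k,c'-a_k\rangle\le\tfrac1{14}\big(3\rho_k^2+2\rho_{k+1}^2\big).$$

Hence $\rho_{k+1}\le\rho_k/2$. As $\|w_{k+1}-w_k\|=\rho_{k+1}$, the $w_k$ converge to an element of $N(c')$ within distance $\|c-c'\|$ of $w_0$. Therefore $\|(I-P(c'))P(c)\|\le28\kappa\|c-c'\|$. Together with the same bound for $c$ and $c'$ exchanged, this yields $\|P(c)-P(c')\|\le56\kappa\|c-c'\|$. □

**Lemma 4** *Let $c$ belong to the chain of $\bar z$. On a ball about $\bar z$ there is a Lipschitz map $c(\cdot)$ of constant norm such that $c(z)$ belongs to the chain of $z$ and is the gradient of $z\mapsto\langle z,c(z)\rangle$. Moreover, $c(z)=c$ whenever $z-\bar z\in N(c)$.*

*Proof* By (2.6) there are $\bar t$ and $\gamma>0$ with

$$\langle\bar z-\bar tu,c-d\rangle\ge\gamma\|c-d\|^2\qquad\forall d\in\mathcal C. \tag{3.2}$$

Hence every maximizer $d$ of $\langle z-tu,\cdot\rangle$ over $\mathcal C$ satisfies

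$$\gamma\|c-d\|\le\|z-\bar z\|+|t-\bar t|\,\|u\|.$$

Choose an open ball $V$ about $\bar z$ and $\gamma'>0$ such that the right-hand side is less than $\gamma/(2\kappa)$ for $z\in V$ and $|t-\bar t|<\gamma'$.

For $z\in V$, no coefficient of its spectral decomposition lies in $(\bar t-\gamma',\bar t+\gamma')$. Otherwise two members of its chain would both be closer than $1/(2\kappa)$ to $c$, contrary to Lemma 3(i). By (2.6), some member $c(z)$ of its chain therefore satisfies

$$\langle z-\bar tu,c(z)-d\rangle\ge\gamma'\|c(z)-d\|^2\qquad\forall d\in\mathcal C.$$

Adding two such inequalities shows that $c(\cdot)$ is Lipschitz, and its norm is constant by (2.2). Since $c(z)$ is the unique maximizer, $c(z)=\nabla g(z-\bar tu)$. The gradient assertion follows from $\langle z,c(z)\rangle=g(z-\bar tu)+\bar t\|c\|^2$.

Finally, let $z\in V$ and $z-\bar z\in N(c)$. Then (3.1), (3.2) and $\kappa\|z-\bar z\|<\gamma$ show that $c$ is still the maximizer. □

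Let $r$ be the largest length of a chain. We call a chain of length $r$ a *flag*, its span a *flat*, and the set $\{\sum_i\lambda_ie_i\mid\lambda_1>\dots>\lambda_r\}$ its *chamber*. Let $\Omega$ be the union of all chambers. By uniqueness in Theorem 2, the chambers are pairwise disjoint and their relative boundaries do not meet $\Omega$.

**Lemma 5** *Every flat $\Sigma$ contains only finitely many chambers, and their closures cover $\Sigma$.*

*Proof* The solid angle of a chamber within its flat is a positive continuous function of the lengths $\|e_i\|$, which lie in $[1/\kappa,\|u\|]$. This gives finiteness.

Suppose that the union $U$ of the closed chambers in $\Sigma$ differs from $\Sigma$. Join a point of a chamber to a point of $\Sigma\setminus U$ by a segment that avoids all faces of codimension at least two and lies in no hyperplane spanned by a facet. Its last point $z$ in $U$ is in the relative interior of a facet of a closed chamber. So the chain of $z$ arises from a flag $(c_i)$ in $\Sigma$ by deleting one member $c_k$.

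Let $z'$ lie on the segment slightly beyond $z$. By Lemma 3(i), $z'-z\in N(c_i)$ for all $i$. By Lemma 4, the chain of $z'$ contains every $c_i$ with $i\ne k$. As $z'$ is not in their span, the chain has a further member $d$, and only one by the choice of $r$. Since $d$ occurs in $z'$ with a nonzero coefficient, $d\in\Sigma$. Thus $z'$ lies in a chamber in $\Sigma$, a contradiction. □

*Proof of Theorem 3* (i)⇒(ii). The set of extreme points is $\mathcal C$, and every compact $C^2$ submanifold satisfies (3.1) by Taylor's formula.

(ii)⇒(iii). We construct $M$ as a set of vectors with prescribed spectral coefficients and then compute its curvatures.

*Step 1: construction of $M$.* By Lemma 4 and the maximality of $r$, the set $\Omega$ is open, and the members $c_i(z)$ of the flag of $z\in\Omega$ are locally Lipschitz with locally constant norms. Fix $z_0\in\Omega$, with flat $\Sigma$ and chamber $\Gamma$, and let $\Omega_0$ be the component of $\Omega$ containing $z_0$.

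For $z\in\Omega_0$, the rule $c_i(z_0)\mapsto c_i(z)$ defines a linear isometry $\phi_z:\Sigma\to\mathbb R^n$ with $\phi_zu=u$. It is locally Lipschitz in $z$ and does not change while $z$ stays in one chamber. Put $\zeta(z):=\phi_z^Tz\in\Gamma$. Then

$$\phi_z\zeta(z)=z,\qquad\nabla\langle\mu,\zeta(\cdot)\rangle(z)=\phi_z\mu\quad\forall\mu\in\Sigma. \tag{3.3}$$

The second identity holds for $\mu=c_i(z_0)$ by Lemma 4, and hence for all $\mu$.

Let $M:=\zeta^{-1}(z_0)$. This set lies on a sphere about the origin. It is the image of $\Omega_0$ under $z\mapsto\phi_zz_0$, so it is connected. A limit of flags with fixed norms is a flag, so the closure of $M$ lies in $\Omega\cap\operatorname{cl}\Omega_0=\Omega_0$. Hence $M$ is compact.

*Step 2: each $\phi_z$ maps every flag in $\Sigma$ to a flag.* Let $(d_i)$ be a flag in $\Sigma$ and $\mu$ a point of its chamber. The set of $z\in\Omega_0$ for which $(\phi_zd_i)$ is a flag is closed in $\Omega_0$ and contains $z_0$. We show that it is open.

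Let $z_1$ belong to this set. For $z$ in a ball about $z_1$ we have $\phi_z\mu\in\Omega$. By Lemma 5, the flag $d_i(z):=c_i(\phi_z\mu)$ spans $\phi_z\Sigma$. Lemma 3(i) then gives $d_i(z)\in N(c_j(z))$ and $c_j(z)\in N(d_i(z))$ for all $i,j$. By (3.1) and Lipschitz continuity,

$$\langle d_i(z'),c_j(z')\rangle-\langle d_i(z),c_j(z)\rangle=O(\|z'-z\|^2).$$

These inner products are therefore constant on the ball. This means that $d_i(z)=\phi_zd_i$, as required.

By Lemma 5, the chain of any $\mu\in\Sigma$ is part of a flag in $\Sigma$. Hence (2.5) yields

$$S(\mu)\in\Sigma,\qquad S(\phi_z\mu)=\phi_zS(\mu)\qquad\forall\mu\in\Sigma,\ z\in\Omega_0. \tag{3.4}$$

The cone $Q:=K\cap\Sigma$ is generated by the members of the finitely many flags in $\Sigma$, so it is polyhedral. By (3.4), $K\cap\phi_z\Sigma=\phi_zQ$.

*Step 3: the second derivative of $\zeta$.* Let $z\in\Omega_0$ be a point at which $z'\mapsto\phi_{z'}$ is differentiable; almost every point is of this kind. Let $A_\mu$ be the derivative of $z'\mapsto\phi_{z'}\mu$ at $z$. It is linear in $\mu$, vanishes on $\phi_z\Sigma$, and is symmetric by (3.3). Differentiating the first identity in (3.3) shows that $A_{\zeta(z)}=I-\phi_z\phi_z^T$.

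The matrices $A_\mu$ commute. Indeed, for small $\eta\in\Sigma$ the map $\Psi(z'):=z'+\phi_{z'}\eta$ is a bi-Lipschitz homeomorphism near $z$ that keeps each point in its chamber. Thus $\phi_{\Psi(z')}=\phi_{z'}$. So the gradient map $z'\mapsto\phi_{z'}\mu$ is differentiable at $\Psi(z)$, with derivative $A_\mu(I+A_\eta)^{-1}$. This matrix must be symmetric, whence $A_\mu A_\eta=A_\eta A_\mu$.

Consequently, $(\phi_z\Sigma)^\perp$ has an orthonormal basis $(h_j)$ with

$$A_\mu h_j=\alpha_j(\mu)h_j,$$

where the $\alpha_j$ are linear forms on $\Sigma$ and $\alpha_j(\zeta(z))=1$.

We claim that $\ker\alpha_j$ meets no chamber. Suppose that $\alpha_j(\mu)=0$, where $\mu$ lies in the chamber of a flag $(d_i)$ in $\Sigma$. Then $\phi_{z+sh_j}\mu=\phi_z\mu+o(s)$. By Step 2 we have $\phi_{z'}d_i=c_i(\phi_{z'}\mu)$, and $c_i$ is locally Lipschitz on $\Omega$. Hence $\alpha_j(d_i)=0$ for all $i$, so $\alpha_j=0$, which is false.

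By Lemma 5, $\ker\alpha_j$ is therefore spanned by a facet of a chamber. Let $\mathcal H$ be the finite set of hyperplanes of $\Sigma$ that are spanned by such facets and meet no chamber. For $H\in\mathcal H$, choose a unit normal $\nu_H\in\Sigma$ and a set $\mathcal D_H$ of members of a flag in $\Sigma$ that spans $H$. We have shown that

$$A_\mu=\sum_{H\in\mathcal H}\frac{\langle\nu_H,\mu\rangle}{\langle\nu_H,\zeta(z)\rangle}\,E_H(z), \tag{3.5}$$

where $E_H(z)$ is the orthogonal projector onto the span of those $h_j$ with $\ker\alpha_j=H$.

*Step 4: the ranks of the $E_H(z)$ are constant.* Let $d$ be a member of a flag in $\Sigma$. We show that

$$\ker A_d=N(\phi_zd). \tag{3.6}$$

By (3.1), the range of the symmetric matrix $A_d$ is orthogonal to $N(\phi_zd)$. This gives the inclusion $\supset$.

Conversely, let $A_dh=0$, so that $\phi_{z+sh}d=\phi_zd+o(s)$. By Step 2 and Lemma 3(i), $z'\in\phi_{z'}\Sigma\subset N(\phi_{z'}d)$ for all $z'\in\Omega_0$. Using this for $z'=z$ and $z'=z+sh$, we obtain from Lemma 3(ii)

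$$s\,(I-P(\phi_zd))h=\big(P(\phi_{z+sh}d)-P(\phi_zd)\big)(z+sh)=o(s).$$

Thus $h\in N(\phi_zd)$, and (3.6) is proved. It follows that

$$E_H(z)=(I-\phi_z\phi_z^T)\prod_{d\in\mathcal D_H}P(\phi_zd).$$

With a fixed order of the factors, the right-hand side is continuous on all of $\Omega_0$. Its trace is an integer on a dense subset, and so it equals a constant $m_H$.

*Step 5: $M$ is isoparametric.* Taking traces in (3.5) gives

$$\Delta\zeta=\sum_{H\in\mathcal H}m_H\frac{\nu_H}{\langle\nu_H,\zeta\rangle}$$

almost everywhere in $\Omega_0$. Since $\zeta$ has a locally Lipschitz derivative, this also holds in the sense of distributions. The right-hand side is a $C^\infty$ function of $\zeta\in\Gamma$. Repeated use of interior Schauder regularity [15] shows that $\zeta$ is $C^\infty$, so (3.5) holds everywhere in $\Omega_0$.

By (3.3), $M$ is thus a $C^\infty$ submanifold with normal spaces $\phi_p\Sigma$. By (3.5), the normal fields $p\mapsto\phi_p\mu$ are parallel, and their principal curvatures are the constants $-\langle\nu_H,\mu\rangle/\langle\nu_H,z_0\rangle$, with multiplicities $m_H$. Hence $M$ is isoparametric.

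Its normal spaces cover $\mathbb R^n$, so $K=\bigcup_p\phi_pQ$ by Step 2. By (T1), $Q$ is $W$-invariant and $u$ is fixed by $W$. The vector $u$ is interior to $Q$ in $\Sigma$ and positive on $Q\setminus\{0\}$. By (3.4), $S|_\Sigma$ is the projection onto $Q$. Since $g|_\Sigma$ is convex, $u$ is a centre of $Q$.

(iii)⇒(i). By (T2), the projection of $\phi_pu$ onto $\Sigma$ is $u$. The two vectors have equal norms, so $\phi_pu=u$. Let $Q^*$ be the dual of $Q$ in $\Sigma$, and let $K'$ be its lift. By (T2), $\langle x,y\rangle\ge0$ for all $x\in K$ and $y\in K'$.

Any $z$ equals some $\phi_p\mu$, and the Moreau decomposition of $\mu$ gives $z=x-y$ with $x\in K$, $y\in K'$ and $x\perp y$. If $z\in(K')^*$, then $0\le\langle z,y\rangle=-\|y\|^2$, so $z\in K$. Hence $K=(K')^*$, and likewise $K'=K^*$. Thus $K$ is a closed convex cone and $S(\phi_p\mu)=\phi_pS_Q(\mu)$, where $S_Q$ is the projection onto $Q$. As $\langle u,\cdot\rangle$ is positive on $K\setminus\{0\}$ and on $K^*\setminus\{0\}$, the cone $K$ is proper and $u\in\operatorname{int}K\cap\operatorname{int}K^*$.

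Let $\mathcal C_Q$ be the set $\mathcal C$ formed for $Q$. It is the vertex set of a polytope, hence finite. The formula for $S$ shows that $\phi_p\mu\in\mathcal C$ if and only if $\mu\in\mathcal C_Q$. So $\mathcal C=\bigcup_{d\in\mathcal C_Q}M_d$, which is a $C^\infty$ submanifold by (T1). Finally, $g(\phi_p\mu)=\langle d,\mu\rangle=\langle\phi_pd,\phi_p\mu\rangle$ for some $d\in\mathcal C_Q$. Hence $g$ is the support function of $\mathcal C$, and Theorem 1 gives (i). □

**Example 2** Take an isoparametric hypersurface of a sphere. Its normal space in the ambient Euclidean space is a plane, on which $W$ acts as a dihedral group. Add one coordinate, and let $Q$ be the cone over a $W$-invariant regular polygon, as in Example 1. The lift of $Q$ has a centre. This applies also to the inhomogeneous hypersurfaces of [12], so the manifolds in Theorem 3 need not be group orbits. The truncated disc of Example 1 shows that the submanifold assumption in (i) cannot be dropped.

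Condition (3.1) can be verified from the faces of $K$, without knowing beforehand that $\mathcal C$ is smooth. For $c\in\mathcal C$ put

$$F_c:=K\cap(u-c)^\perp,\qquad G_c:=K^*\cap c^\perp.$$

**Lemma 6** *Let $u$ be a centre. Suppose that, for some $\varepsilon>0$ and all $c\in\mathcal C$,*

$$c+\varepsilon(\mathbb B\cap\operatorname{span}F_c)\subset K,\qquad u-c+\varepsilon(\mathbb B\cap\operatorname{span}G_c)\subset K^*. \tag{3.7}$$

*Then (3.1) holds with $\kappa=1/\varepsilon$.*

*Proof* Since $c\in\operatorname{ri}F_c$, we have $F_c\perp G_c$. Let $w\in N(c)$, with constant $\sigma$. By (2.2), $\|d-c\|^2=\langle2c-u,c-d\rangle$ for $d\in\mathcal C$. Hence $c$ maximizes $\langle z,\cdot\rangle$ over $\mathcal C$ for $z:=w+\sigma(2c-u)$, and (2.1) gives $z\in F_c-G_c$. So $w=a+b$ with $a\in\operatorname{span}F_c$ and $b\in\operatorname{span}G_c$. By (3.7),

$$|\langle a,d-c\rangle|=|\langle a,u-d\rangle|\le\varepsilon^{-1}\|a\|\langle c,u-d\rangle,$$

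$$|\langle b,d-c\rangle|=|\langle b,d\rangle|\le\varepsilon^{-1}\|b\|\langle u-c,d\rangle.$$

As $\|a\|,\|b\|\le\|w\|$, the assertion follows from (2.2). □

The next result reduces semialgebraic perfectly centred cones to polyhedral ones.

**Corollary 2** *Let $K$ be a semialgebraic proper cone, and let $u\in\operatorname{ri}F+\operatorname{ri}F^\triangle$ for every exposed face $F$. Then $K$ and $u$ are as in Theorem 3(iii).*

*Proof* The faces $K$ and $\{0\}$ give $u\in\operatorname{int}K\cap\operatorname{int}K^*$, so $u$ is a centre by Theorem 1. The set $\mathcal C$ is semialgebraic, so by (2.2) the function $\|\cdot\|^2$ takes finitely many values on it. Let $\varepsilon^2$ be their least positive difference.

Let $c\in\mathcal C$. The splitting of $u$ in the orthogonal sum $F_c+F_c^\triangle$ is unique, so $c\in\operatorname{ri}F_c$. Let $x$ be a relative boundary point of $F_c$. By the proof of Lemma 2, $x$ is a positive combination of the initial members $c_1,\dots,c_k$ of its chain, where $k=0$ if $x=0$. All of them lie in $F_c$, and $d:=c_k$ differs from $c$.

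Now $x$ and $d$ are orthogonal to both $u-c$ and $u-d$. Hence

$$\langle c-x,c-d\rangle=\|c-d\|^2=\|c\|^2-\|d\|^2\ge\varepsilon^2,$$

and so $\|c-x\|\ge\|c-d\|\ge\varepsilon$. This proves the first inclusion in (3.7). The second follows by exchanging $K$ with $K^*$ and $c$ with $u-c$. □

Recall that a cone is *symmetric* if it is self-dual and homogeneous or, equivalently, the cone of squares of a Euclidean Jordan algebra [11]. Cones whose faces are self-dual in their spans were studied by Barker [2] under the name of perfect cones. We need two further facts.

(T3) Let $\Sigma=\Sigma_0\oplus\Sigma_1\oplus\dots\oplus\Sigma_s$ be the decomposition into the fixed space of $W$ and the spaces of its irreducible factors $W_j$. Then $\mathbb R^n=\Sigma_0\oplus V_1\oplus\dots\oplus V_s$ orthogonally, and $M$ is the product of a point and of isoparametric submanifolds $M_j\subset V_j$ with normal spaces $\Sigma_j$ and groups $W_j$ [21, 23].

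(T4) If $W_j$ has type $A_{k-1}$, then a linear isometry maps $V_j$ onto the traceless part of a simple Euclidean Jordan algebra of rank $k$, with the trace inner product, and maps $M_j$ onto the set of elements with $k$ prescribed distinct eigenvalues.

For $k=2$, (T4) says that $M_j$ is a round sphere. For $k=3$ it is Cartan's theorem [7]. For $k\ge4$, Thorbergsson's theorem [25] makes $M_j$ a principal orbit of the isotropy representation of an irreducible symmetric space. The representations of type $A_{k-1}$ are those on traceless real, complex or quaternionic Hermitian matrices [16, Chapter X].

**Theorem 4** *Let $K$ be a self-dual cone whose exposed faces are self-dual in their spans. Then $K$ is symmetric if and only if $D^*S(0)(u)$ is convex for some $u\in\operatorname{int}K$.*

*Proof* If $K$ is symmetric, take for $u$ the unit of its Jordan algebra. The spectral theorem [11, Theorem III.1.1] provides decompositions (2.4), and Theorem 2 applies.

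Conversely, let $u$ be a centre, and choose $\varepsilon>0$ with $\langle u,x\rangle\ge\varepsilon\|x\|$ on $K$. For $c\in\mathcal C$ and $x\in F_c$ we have $\langle c,x\rangle=\langle u,x\rangle$. Self-duality of $F_c$ therefore gives the first inclusion in (3.7). The second follows because $u-c\in\mathcal C$ and $G_c=F_{u-c}$. By Lemma 6 and the proof of Theorem 3, $K$ is the lift of $Q=K\cap\Sigma$, where $\Sigma$ is spanned by a flag $(c_i)$.

Each increment $e_i$ lies in $\operatorname{span}F_{c_i}$, and $\langle e_i,x\rangle=\langle u-c_{i-1},x\rangle\ge0$ for $x\in F_{c_i}$. Hence $e_i\in K$. Since $K$ is self-dual, $Q$ is the nonnegative orthant in the orthonormal basis $(e_i/\|e_i\|)$ of $\Sigma$.

A reflection preserving the orthant is a transposition of coordinates. So the coordinates split into blocks, and $W$ is the product of their symmetric groups. For a block of size $k\ge2$, the factor $W_j$ has type $A_{k-1}$, and $\Sigma_j$ consists of the vectors in that block with coordinate sum zero. The space $\Sigma_0$ is spanned by the indicator vectors of the blocks.

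The isometry in (T4) maps $\Sigma_j$ onto the traceless span of a Jordan frame and preserves the reflecting hyperplanes. In coordinates it is thus an automorphism of the root system $A_{k-1}$, that is, a permutation up to sign. Replacing the isometry by its negative if necessary, we may assume that it is a permutation.

Extend it by sending the indicator vector of the block to the unit of the algebra. For blocks of size one, use the algebra $\mathbb R$. By (T3), we obtain an isometry of $\mathbb R^n$ onto a Euclidean Jordan algebra, under which $M_\mu$ becomes the set of elements whose eigenvalues, block by block, are the coordinates of $\mu$. The image of $K$ is then the set of elements with nonnegative eigenvalues, which is the cone of squares. □

The assumption on the faces is needed. The self-dual cone over a regular pentagon has a centre by Example 1, but it is not symmetric.

## 4 Conclusion

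In [20], the spectral decomposition is the tool and the convex coderivative value appears in an example. For arguments interior to the cone and to its dual, the two are equivalent. If, in addition, the extreme points of the value form a $C^2$ submanifold, the cone is an isoparametric lift of a polyhedral cone, in the same way as the semidefinite cone is a lift of the orthant.

Two points remain open. We do not know whether convexity implies the facial criterion when $K$ is not semialgebraic and $u\notin\operatorname{int}(K+K^*)$. Also, cones with a centre for which $\mathcal C$ is not a $C^2$ submanifold are characterized by Theorems 1 and 2, but they are not classified here.
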